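# Grading without a common zero: strategy-proof calibration of generous and severe voters

Claude

*Autonomous unpublished manuscript*

## Abstract

When each voter grades only a few candidates, the fate of a candidate depends on whether its jury is generous or severe. We determine when this can be corrected without inviting manipulation, in the following model. There are at least three candidates, and a voter may give real grades to any subset of them. Ballots and outcomes are defined up to an additive constant. A voter's loss is a convex symmetric measure of the dispersion of the differences between the outcome and her grades.

We ask for an anonymous rule that is strategy-proof, is unanimous, and satisfies participation in the following form: a ballot that changes the outcome must strictly help its author. Such a rule exists if and only if the loss is an increasing function of the *range* of the differences, that is, voters judge an outcome by the gap it gets most wrong. In that case, minimizing the total range with a fixed tie-break is such a rule, whatever the voting rights. Moreover, every such rule that is also consistent minimizes the total range. No majority axiom is assumed: a third candidate is enough to force majority rule.

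Finally, when sincere voters differ only by their generosity, this rule tolerates the largest possible number of arbitrary ballots under every allocation of voting rights.

## 1 Introduction

Was your last paper rejected because it was weak, or because it drew the three harshest referees on the committee? Suppose that two generous voters grade $I$ and $J$ with 8 and 9, and that a severe voter grades $J$ and $K$ with 2 and 3. All three ballots fit the order $I<J<K$. Yet the median grades are 8, 9 and 3, and $K$ comes last.

The usual remedy is to calibrate: the generosity of a voter is estimated from her other grades and then subtracted [MacKay et al. 2017; Allouah et al. 2024]. This hands her a lever, since she can now help one candidate by misgrading another.

Laraki and Varloot [2023] extend the theories of Moulin [1980] and of Balinski and Laraki [2011] to voters who grade different candidates. One of their aims is to reduce the unfairness caused by generous and severe juries. However, their first lemma shows that, under their notion of strategy-proofness, a juror's other grades cannot affect the result of a candidate she graded. Her generosity therefore cannot be estimated and removed. They also leave open how to allocate the voting rights.

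Their voters care about the absolute grade of each candidate, which presupposes a common zero. Without one, only the gaps between candidates have a meaning, and preferences should bear on these gaps. We show that strategy-proof calibration then becomes possible, in essentially one way.

**Main contributions and literature.** We consider at least three candidates, real grades, anonymous rules, and voters whose loss is a convex symmetric measure of dispersion (Section 2).

- For voters who care about the largest error on a gap, we give a calibrated strategy-proof rule, the *range median*. Ballots may have any size (Theorem 3.4).
- For any loss in the model, strategy-proofness, unanimity and our participation axiom force majority rule up to a margin of four votes (Theorem 5.3).
- These three axioms are compatible for no other preferences in the model. With consistency, they determine the rule up to ties (Theorem 5.5, the main result).
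- When sincere ballots differ only by generosity, the number of arbitrary ballots that can be tolerated is determined by the connectivity of the voting rights. The range median attains it (Theorem 6.1).

The objective that we minimize is not new. For complete ballots its minimizers are the tropical Fermat–Weber points of Lin and Yoshida [2018], which Sabol et al. [2024] compute by minimum-cost flows; see Comăneci and Joswig [2022] for an asymmetric version. For ballots of size two it is the $\ell_1$ rule of Jiang et al. [2011], Conitzer et al. [2016] and Xu et al. [2024]. To our knowledge, its strategy-proofness for general ballots and both uniqueness statements are new.

Two special cases of Theorem 3.4 are essentially known. For ballots of size two, it is the theorem of Dekel et al. [2010] on least absolute deviation regression with one data point per agent. That theorem does not extend to agents with several points, and we borrow its strictly convex tie-break. For three candidates and complete ballots, the range has the same hexagonal geometry as the $\ell_1$ distance between budgets on three projects, for which the utilitarian rule is strategy-proof [Lindner et al. 2008; Goel et al. 2019; Freeman et al. 2021]. Our proof uses the translation submodularity of L-convex functions [Murota 2003].

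Characterizations in several dimensions usually fix the preferences, assume complete ballots, and end with coordinatewise medians; see Border and Jordan [1983] and, recently, Jia [2026]. Here the axioms also determine the preferences. Allouah et al. [2024] calibrate sparse ballots for both origin and scale with bounded influence, and leave strategy-proofness open. We treat the origin only.

**Structure of the paper.** Section 2 collects the notations. Section 3 defines the range median and proves that it is strategy-proof. Section 4 introduces the other axioms, and Section 5 gives the characterization. Section 6 deals with voting rights, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Notations

- Candidates are written $I,J,K$. They form a finite set $\mathcal M$ of size $m\ge3$. The indicator vector of $S\subseteq\mathcal M$ is $\chi_S$.
- An **outcome** is a vector $x\in\mathbb R^{\mathcal M}$. Two vectors that differ by a constant are the same outcome. An outcome ranks the candidates and specifies their gaps.
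- A **ballot** is a vector $t\in\mathbb R^{C_t}$, where $C_t\subseteq\mathcal M$ has at least two elements. It is also defined up to a constant, the generosity of its author. It is *complete* if $C_t=\mathcal M$.
- A ballot $t$ **agrees** with $x$ if $x-t$ is constant on $C_t$. We write $x[C]$ for the ballot on $C$ that agrees with $x$.
- A ballot **straddles** $S$ if it grades a candidate in $S$ and a candidate outside $S$.
- A **gap** is a function $\alpha(x)=x_I-x_J$ with $I\ne J$. The *pair ballot* $\langle\alpha,a\rangle$ grades only $I$ and $J$, with difference $a$. Thus $\langle\alpha,a\rangle=\langle-\alpha,-a\rangle$.
- A **profile** $\mathbf v$ is a finite multiset of ballots. We write $\mathbf v+\mathbf w$ for the union of two profiles and $r\,t$ for $r$ copies of $t$.
- A **rule** $\varphi$ maps every profile to an outcome. Rules are thus anonymous and calibrated by definition. They see only the grades cast, so abstention, blank votes and ineligibility are treated alike.
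- A voter whose true ballot is $t$, with $|C_t|=k$, has the **loss**
$$\ell_t(x)=D_k\big((x_I-t_I)_{I\in C_t}\big).$$
For $2\le k\le m$, the function $D_k:\mathbb R^k\to[0,\infty)$ is convex, is invariant under permuting the coordinates and under adding a constant to all of them, and vanishes exactly on constant vectors.
- The **range** of a vector is $\operatorname{rg}(z)=\max_j z_j-\min_j z_j$. We put
$$\rho_t(x)=\operatorname{rg}\big((x_I-t_I)_{I\in C_t}\big)=\max_{I,J\in C_t}\big[(x_I-x_J)-(t_I-t_J)\big].$$
Voters have **range preferences** if each $D_k$ is a strictly increasing function of $\operatorname{rg}$.

Other admissible losses include the variance, the sum of absolute deviations from the mean or the median, and the sum of absolute errors over all pairs. In every case, the loss of $\langle\alpha,a\rangle$ is a strictly increasing function of $|\alpha(x)-a|$.

## 3 Strategy-proofness and calibration: SP

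### 3.1 Grading candidate by candidate cannot calibrate

In this subsection only, grades are not taken up to a constant. Laraki and Varloot [2023] call a grading function *strategy-proof in grading* if no voter can move the final grade of a candidate in the direction of her own grade for it.

**Proposition 3.1.** *Let $n\ge2$ voters give real grades to all candidates. No anonymous and unanimous grading function that is strategy-proof in grading has final gaps that are unchanged when a voter adds a constant to her grades.*

*Proof.* By Lemma 1 of Laraki and Varloot [2023], the final grades of $I$ and $J$ are functions $f$ and $g$ of the vectors of grades given to $I$ and to $J$, respectively. Unanimity gives $f(0)=g(0)=0$. Invariance gives $f(a+c)-g(c)=f(a)$ for all $a,c\in\mathbb R^n$. So $f=g$, and $f$ is additive. Anonymity and unanimity now give $f(1,0,\dots,0)=1/n$ and $f(n,0,\dots,0)=1$. The voter whose grade is 1 gains by reporting $n$. ∎

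We therefore measure manipulation with the losses of Section 2.

**Definition 3.2 (Strategy-proofness: SP).** A rule $\varphi$ is strategy-proof if, for all $\mathbf v,t,t'$,
$$\ell_t(\varphi(\mathbf v+t))\le\ell_t(\varphi(\mathbf v+t')).$$

The false ballot may grade other candidates than the true one. So (SP) protects against manipulation under every allocation of voting rights.

### 3.2 The range median

Define the total range and the tie-breaking function by
$$R_{\mathbf v}(x)=\sum_{t\in\mathbf v}\rho_t(x),\qquad V(x)=\sum_{\{I,J\}}(x_I-x_J)^2 .$$

**Definition 3.3 (Range median).** The outcome $\psi(\mathbf v)$ is the minimizer of $R_{\mathbf v}$ with the smallest value of $V$.

The function $R_{\mathbf v}$ is convex, piecewise linear and nonnegative, so its minimizers form a nonempty polyhedron. The function $V$ is strictly convex and coercive on outcomes. Hence $\psi$ is well defined. For rational grades it is computed in polynomial time, by a linear program followed by a convex quadratic program.

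In the example of the introduction, $\psi$ returns $(0,1,2)$. If a common zero does exist, we can add it as a reference candidate and treat each grade as a pair ballot against it. The minimizers of the total range then give each candidate a median of its grades, as in majority judgment.

**Theorem 3.4 (Existence).** *Under range preferences, $\psi$ satisfies (SP).*

The proof moves the truthful outcome and the manipulated outcome towards each other.

**Lemma 3.5 (Exchange).** *Let $x,y\in\mathbb R^{\mathcal M}$, let $S=\{I:x_I>y_I\}$ be nonempty, and let $0<\varepsilon\le\min_{I\in S}(x_I-y_I)$. Put $x'=x-\varepsilon\chi_S$ and $y'=y+\varepsilon\chi_S$. Then, for every ballot $t$,*
$$\rho_t(x')+\rho_t(y')\le\rho_t(x)+\rho_t(y),\qquad V(x')+V(y')\le V(x)+V(y).$$

*Proof.* For all $I,J$, the number $x'_I+y'_J$ lies between $x_I+y_J$ and $x_J+y_I$. Indeed:

- if $I$ and $J$ are on the same side of $S$, it equals $x_I+y_J$;
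- if $I\in S$ and $J\notin S$, then $y_I+x_J\le x_I-\varepsilon+y_J\le x_I+y_J$;
- if $I\notin S$ and $J\in S$, then $x_I+y_J\le x_I+y_J+\varepsilon\le y_I+x_J$.

Subtract $t_I+t_J$ and maximize over $I,J\in C_t$. This gives
$$\max(x'-t)+\max(y'-t)\le\max(x-t)+\max(y-t).$$
Minimizing gives the reverse inequality for the minima, and the first claim follows.

For $I\in S$ and $J\notin S$, the numbers $x'_I-x'_J$ and $y'_I-y'_J$ lie between $y_I-y_J$ and $x_I-x_J$, and have the same sum as these two. The other gaps do not change. Convexity of the square gives the second claim. ∎

*Proof of Theorem 3.4.* Let $x=\psi(\mathbf v+t)$ and $y=\psi(\mathbf v+t')$, and suppose that $\rho_t(y)<\rho_t(x)=:r$. Choose the additive constants so that, on $C_t$, the vector $x-t$ has minimum $0$ and maximum $r$, while $y-t$ takes its values in the open interval $(0,r)$.

The set $S=\{I:x_I>y_I\}$ is nonempty. Apply Lemma 3.5, with $\varepsilon$ so small that also $y-t\le r-\varepsilon$ on $C_t$. Then
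$$0<y-t\le x'-t\le r-\varepsilon\ \text{ on }C_t\cap S,\qquad 0\le x'-t\le y-t\le r-\varepsilon\ \text{ on }C_t\setminus S.$$
Hence $\rho_t(x')\le\rho_t(x)-\varepsilon$. Whatever the false ballot is, $\rho_{t'}(y')\le\rho_{t'}(y)+\varepsilon$. Adding the inequalities of the lemma for the ballots of $\mathbf v$, we get
$$R_{\mathbf v+t}(x')+R_{\mathbf v+t'}(y')\le R_{\mathbf v+t}(x)+R_{\mathbf v+t'}(y).$$

So $x'$ minimizes $R_{\mathbf v+t}$ and $y'$ minimizes $R_{\mathbf v+t'}$. The outcomes $x'$ and $x$ differ, because $\rho_t(x')<\rho_t(x)$. The tie-break therefore gives $V(x')>V(x)$ and $V(y')\ge V(y)$, which contradicts the lemma. ∎

## 4 Participation, unanimity and consistency: P, U and OC

**Definition 4.1 (Participation: P).** For all $\mathbf v$ and $t$, either $\varphi(\mathbf v+t)=\varphi(\mathbf v)$ or $\ell_t(\varphi(\mathbf v+t))<\ell_t(\varphi(\mathbf v))$.

For a single grade, this follows from the participation axiom of Laraki and Varloot [2023]. With several candidates it says more than that abstention never pays. It also forbids a new ballot from changing the outcome while leaving its author indifferent, in the spirit of non-bossiness [Satterthwaite and Sonnenschein 1981]. Our characterization uses this additional content.

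**Definition 4.2 (Unanimity: U).** For every ballot $t$ and every $r\ge1$, the ballot $t$ agrees with $\varphi(r\,t)$.

**Definition 4.3 (Consistency: OC).** If $\varphi(\mathbf v)=\varphi(\mathbf w)$, then $\varphi(\mathbf v+\mathbf w)=\varphi(\mathbf v)$.

This is the outer consistency of Laraki and Varloot [2023], applied to the whole outcome.

**Proposition 4.4.** *Under range preferences, $\psi$ satisfies (P), (U) and (OC). It is also Pareto efficient and treats the candidates symmetrically.*

*Proof.* Let $x=\psi(\mathbf v)$ and $y=\psi(\mathbf v+t)$, and suppose that $\rho_t(y)\ge\rho_t(x)$. We have $R_{\mathbf v}(x)\le R_{\mathbf v}(y)$ and $R_{\mathbf v+t}(y)\le R_{\mathbf v+t}(x)$, so both are equalities. Thus $x$ and $y$ minimize both objectives, and the tie-break gives $x=y$. This is (P).

If $\psi(\mathbf v)=\psi(\mathbf w)=x$, then the minimizers of $R_{\mathbf v+\mathbf w}$ are the common minimizers of $R_{\mathbf v}$ and $R_{\mathbf w}$. Among them $x$ has the smallest $V$. This is (OC). The other properties are immediate from the definition. ∎

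## 5 Majorities and the characterization

### 5.1 Majority stability: MS

Fix an outcome $x$ and a nonempty proper subset $S$ of $\mathcal M$. Consider the proposal to *raise* $S$, that is, to move to $x+\delta\chi_S$. By convexity, each voter falls in exactly one of three classes:

- she *supports* it if her loss is strictly smaller for all small $\delta>0$;
- she *opposes* it if her loss is strictly larger for all $\delta>0$;
- she is *indifferent* if her loss is constant on some interval $[0,\delta_0]$ with $\delta_0>0$.

The **net support** $\nu_{\mathbf v}(x,S)$ is the number of supporters minus the number of opponents. Lowering $S$ is the same as raising its complement.

**Definition 5.1 (Majority stability: MS).** An outcome $x$ is majority stable at $\mathbf v$ if $\nu_{\mathbf v}(x,S)\le0$ for all $S$.

This resembles issue-by-issue equilibrium [Kramer 1972; Shepsle 1979]. Here, however, there are $2^{m-1}-1$ issues in a space of dimension $m-1$, so existence is far from automatic.

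**Proposition 5.2.** *Assume range preferences, and let $\kappa\ge0$. Then $\nu_{\mathbf v}(x,S)\le\kappa$ for all $S$ if and only if*
$$R_{\mathbf v}(x)\le R_{\mathbf v}(y)+\kappa\operatorname{rg}(y-x)\quad\text{for all }y.$$
*In particular, the majority stable outcomes are the minimizers of the total range.* (Proof B.1.)

### 5.2 The axioms force majority rule

**Theorem 5.3 (Majority up to four votes).** *Let the losses be as in Section 2, and let $\varphi$ satisfy (SP), (P) and (U). Then $\nu_{\mathbf v}(\varphi(\mathbf v),S)\le4$ for all $\mathbf v$ and $S$. If $\varphi$ also satisfies (OC), then $\varphi(\mathbf v)$ is always majority stable.* (Proof B.2.)

With two candidates this would be false: choosing the largest reported value of $x_I-x_J$ satisfies all four axioms. With three candidates, a voter who wants to change one gap can act on another gap instead. A bias in favor of one direction then travels around the triangle and comes back reversed (Lemma A.3).

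### 5.3 Majority rule forces the range

**Theorem 5.4.** *Let the losses be as in Section 2. Suppose that every profile $\mathbf v$ has an outcome $x$ with $\nu_{\mathbf v}(x,S)\le4$ for all $S$. Then voters have range preferences.* (Proof B.3.)

The idea is the following. Suppose that, near some outcome, a voter strictly wants to lower each of two candidates separately. Then pair ballots can trap the outcome in a small triangle on which the majorities cycle. Range preferences are the only ones in the model that escape this construction and its mirror image.

### 5.4 The characterization

**Theorem 5.5 (Main theorem).** *Let $m\ge3$, and let the losses be as in Section 2. The following are equivalent.*

1. *Some rule satisfies (SP), (P) and (U).*
2. *Every profile has a majority stable outcome.*
3. *Voters have range preferences.*

*When these hold, the range median satisfies (SP), (P), (U) and (OC). Every rule with these four properties selects a minimizer of the total range at every profile.*

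*Proof.* Statement 3 implies 1 by Theorem 3.4 and Proposition 4.4. It implies 2 by Proposition 5.2. Statement 2 implies 3 by Theorem 5.4, and statement 1 implies 3 by Theorems 5.3 and 5.4. The properties of the range median are Theorem 3.4 and Proposition 4.4. The last assertion follows from Theorem 5.3 and Proposition 5.2. ∎

Consistency does little work here. By Theorem 5.3 and Proposition 5.2, a rule that satisfies only (SP), (P) and (U) still minimizes the total range once four phantom ballots are placed at its own outcome.

**Corollary 5.6.** *No rule satisfies (SP), (P) and (U) when the loss is the variance. For $m\ge4$, the same is true of the sum of absolute deviations from the median and of the sum of absolute errors over all pairs.*

*Proof.* The variance distinguishes $(1,0,0)$ from $(1,\frac12,0)$. The other two losses distinguish $(1,0,0,0)$ from $(1,1,0,0)$. All these vectors have range 1. ∎

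**Remark 5.7.** Limiting ballots to at most $k\ge3$ candidates does not avoid the impossibility. Restricting the ballots and the outcome to $k$ fixed candidates gives a rule for $m=k$ with the same three properties. So $D_3,\dots,D_k$ must still be increasing functions of the range.

## 6 Allocating the voting rights

Suppose that voter $i\in\{1,\dots,n\}$ may grade the set $C_i$, where $|C_i|\ge2$. Let $\operatorname{cut}(S)$ be the number of sets $C_i$ that meet both $S$ and its complement. The **connectivity** $\lambda$ of the allocation is the minimum of $\operatorname{cut}(S)$ over nonempty proper subsets $S$.

A **$q$-corruption** of an outcome $\theta$ is a profile in which all voters but at most $q$ cast $\theta[C_i]$. These sincere voters may be arbitrarily generous or severe. The others abstain or cast any ballot within their rights.

**Theorem 6.1.**

1. *If $2q<\lambda$, then $\psi$ returns $\theta$ on every $q$-corruption of every $\theta$.*
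2. *If $2q\ge\lambda$, then no rule does so.*
3. *Suppose that $h>0$ and that $\operatorname{cut}(S)\ge h|S|$ whenever $|S|\le m/2$. If $\mathbf v$ is a $q$-corruption of $\theta$, then $\psi(\mathbf v)-\theta$ is constant outside a set of at most $4q/h$ candidates.*
4. *Suppose that $n=rm$ and that each voter may grade at most $k$ candidates, where $2\le k<m$. The largest possible connectivity is $rk$. It is attained by placing the candidates on a circle and giving each window of $k$ consecutive candidates to $r$ voters.*

(Proof C.)

In part 4 every jury has $rk$ members, and any number of arbitrary ballots below $rk/2$ is tolerated. The median grade has the same threshold when voters do share a common zero. By this measure, calibration costs nothing.

## 7 Extensions and conclusion

The proof of Theorem 3.4 is unchanged if voters have fixed positive weights, or if fixed phantom ballots are added. After taking logarithms, the model covers judgments on ratios, such as the societal tradeoffs of Conitzer et al. [2016]. The range then becomes Hilbert's projective metric, and the range median is strategy-proof for voters who care about the worst ratio.

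Several questions remain. We correct the origin of a voter's scale, but not its unit. The uniqueness results need real grades, symmetric convex losses, and our form of (P). We do not know whether they survive if one only requires that abstention never pays. We do not know whether the constant 4 in Theorem 5.3 can be lowered to 0 without (OC). Finally, we have not described all admissible tie-breaks.

**To conclude**: generous and severe juries can be corrected without rewarding manipulation. Within our model and axioms, this is possible exactly when voters judge an outcome by the gap it gets most wrong. A consistent rule must then minimize the sum of these errors.

## References

- Y. Allouah, R. Guerraoui, L.-N. Hoang and O. Villemaud. 2024. Robust sparse voting. *AISTATS*.
- M. Balinski and R. Laraki. 2011. *Majority Judgment*. MIT Press.
- K. Border and J. Jordan. 1983. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies* 50.
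- A. Comăneci and M. Joswig. 2022. Tropical medians by transportation. arXiv:2205.00036.
- V. Conitzer, R. Freeman, M. Brill and Y. Li. 2016. Rules for choosing societal tradeoffs. *AAAI*.
- O. Dekel, F. Fischer and A. Procaccia. 2010. Incentive compatible regression learning. *Journal of Computer and System Sciences* 76.
- R. Freeman, D. Pennock, D. Peters and J. Wortman Vaughan. 2021. Truthful aggregation of budget proposals. *Journal of Economic Theory* 193.
- A. Goel, A. Krishnaswamy, S. Sakshuwong and T. Aitamurto. 2019. Knapsack voting for participatory budgeting. *ACM Transactions on Economics and Computation* 7.
- J. Jia. 2026. Strategyproof aggregation in Euclidean spaces: rigidity and median optimality. arXiv:2609.19394.
- X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. 2011. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming* 127.
- G. Kramer. 1972. Sophisticated voting over multidimensional choice spaces. *Journal of Mathematical Sociology* 2.
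- R. Laraki and E. Varloot. 2023. Grading and ranking a large number of candidates. arXiv preprint.
- B. Lin and R. Yoshida. 2018. Tropical Fermat–Weber points. *SIAM Journal on Discrete Mathematics* 32.
- T. Lindner, K. Nehring and C. Puppe. 2008. Allocating public goods via the midpoint rule. Working paper.
- R. MacKay, R. Kenna, R. Low and S. Parker. 2017. Calibration with confidence: a principled method for panel assessment. *Royal Society Open Science* 4.
- H. Moulin. 1980. On strategy-proofness and single peakedness. *Public Choice* 35.
- K. Murota. 2003. *Discrete Convex Analysis*. SIAM.
- R. T. Rockafellar. 1970. *Convex Analysis*. Princeton University Press.
- J. Sabol, D. Barnhill, R. Yoshida and K. Miura. 2024. Tropical Fermat–Weber polytopes. arXiv:2402.14287.
- M. Satterthwaite and H. Sonnenschein. 1981. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies* 48.
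- K. Shepsle. 1979. Institutional arrangements and equilibrium in multidimensional voting models. *American Journal of Political Science* 23.
- Y. E. Xu, H. Zhang, Y. Cheng and V. Conitzer. 2024. Aggregating quantitative relative judgments: from social choice to ranking prediction. arXiv:2410.05550.

## A Lemmas for the proofs

In this appendix section, the losses are as in Section 2 and $\varphi$ satisfies (SP), (P) and (U).

**Lemma A.1 (Basic facts).**

(a) *If $t$ agrees with $\varphi(\mathbf v)$, then $\varphi(\mathbf v+t)=\varphi(\mathbf v)$.*

(b) *If $\mathbf w$ has at most $r$ ballots, then $\ell_t(\varphi(\mathbf v+r\,t))\le\ell_t(\varphi(\mathbf v+\mathbf w))$.*

(c) *If some outcome agrees with all ballots of $\mathbf v$, then $\varphi(\mathbf v)$ agrees with all of them.*

(d) *If $\varphi(\mathbf v+t)=x$, then $\varphi(\mathbf v+x[C_t])=x$.*

(e) *Let $\mathbf v$ consist of pair ballots on a gap $\alpha$. Suppose that, for every real $c$, some outcome with $\alpha=c$ agrees with all ballots of $\mathbf h$. Then $\varphi(\mathbf v+\mathbf h)$ agrees with all ballots of $\mathbf h$.*

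*Proof.* (a) A loss of zero cannot be improved, so (P) applies.

(b) Replace the ballots of $\mathbf w$ by $t$ one at a time, then add the missing copies of $t$. By (SP) and (P), no step increases $\ell_t$.

(c) Let $z$ agree with all ballots, and write $\mathbf v=\mathbf w+t$. By (U), $\varphi(z[\mathcal M])=z$. By (a), $\varphi(\mathbf w+z[\mathcal M])=z$. So the voter $t$ can obtain zero loss, and by (SP) she does.

(d) Put $t^*=x[C_t]$ and $y=\varphi(\mathbf v+t^*)$. A voter $t^*$ can obtain $x$ by casting $t$, so $y$ agrees with $t^*$. Hence $y-x$ is constant on $C_t$, and $\ell_t(y)=\ell_t(x)$. By (a), $\varphi(\mathbf v+t+t^*)=x$. Adding $t$ to $\mathbf v+t^*$ thus changes $y$ into $x$ without helping $t$. By (P), $y=x$.

(e) Let $x=\varphi(\mathbf v+\mathbf h)$. By (d), replacing every ballot of $\mathbf v$ by $\langle\alpha,\alpha(x)\rangle$ keeps the outcome $x$. Now apply (c). ∎

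The next lemma is the two-voter case of the phantom formula of Moulin [1980], for symmetric preferences as in Border and Jordan [1983]. We include a proof for completeness.

**Lemma A.2 (One phantom).** *For every gap $\alpha$ and all $p,q\ge1$, there is $\omega_\alpha(p,q)\in[-\infty,\infty]$ such that, for all $a\le b$,*
$$\alpha\big(\varphi(p\langle\alpha,b\rangle+q\langle\alpha,a\rangle)\big)=\operatorname{med}\big(a,b,\omega_\alpha(p,q)\big).$$
*Moreover, $\omega_{-\alpha}(q,p)=-\omega_\alpha(p,q)$.*

*Proof.* Call the left side $f(a,b)$, for arbitrary real $a$ and $b$. We have $f(a,a)=a$. By Lemma A.1(b), each group does at least as well as by copying the other. Hence $f(a,b)$ lies between $a$ and $b$.

Let $O(a)=\{f(a,b):b\in\mathbb R\}$, which contains $a$. By Lemma A.1(b), $f(a,b)$ is a point of $O(a)$ nearest to $b$. In particular $O(a)$ is closed. Suppose that its complement has a bounded component $(c,d)$, say with $a\le c$; the case $a\ge d$ is symmetric. For $(c+d)/2<b<d$ we get $f(a,b)=d>b>a$, which is impossible. So $O(a)$ is an interval.

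For $a\le b$ we thus have $f(a,b)=\min(b,u(a))$ for some $u(a)\in[a,\infty]$. In the same way, $f(a,b)=\max(a,l(b))$ for some $l(b)\in[-\infty,b]$.

Let $B=\{b:l(b)=b\}$ and $\omega=\sup B$, with $\sup\emptyset=-\infty$. For $a<b$, both $u(a)\ge b$ and $b\in B$ are equivalent to $f(a,b)=b$. It follows that $u(a)=\max(a,\omega)$, which gives the formula. The last identity comes from $\langle\alpha,a\rangle=\langle-\alpha,-a\rangle$. ∎

**Lemma A.3 (A margin of three wins on a gap).** *For all $q\ge1$ and all real $a,b$, the outcome of $(q+3)\langle\alpha,b\rangle+q\langle\alpha,a\rangle$ has $\alpha=b$.*

*Proof.* Since $\alpha$ may be replaced by $-\alpha$, it suffices to show that $\omega_\alpha(q+3,q)=+\infty$. Suppose not. Choose an outcome $z$ with $\alpha(z)>\omega_\alpha(q+3,q)$, and with $\beta(z)\ne\omega_\beta(r,s)$ for all gaps $\beta$ and all $r,s\ge1$. The second condition only excludes countably many hyperplanes.

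Write $r\succ_\beta s$ if $\beta(z)<\omega_\beta(r,s)$. By Lemma A.2, exactly one of $r\succ_\beta s$ and $s\succ_{-\beta}r$ holds. In particular, $q\succ_{-\alpha}q+3$.

*Step 1: a group on another gap counts for at most one vote.* Let $r\succ_\beta s$ with $s\ge2$. Put $a=\beta(z)-\varepsilon$ and $b=\beta(z)+2\varepsilon$, where $\varepsilon>0$ is so small that $b<\omega_\beta(r,s)$. Let $u$ be a pair ballot on a gap other than $\pm\beta$. We claim that, for every $j\ge1$, the outcome
$$x=\varphi\big(r\langle\beta,b\rangle+(s-1)\langle\beta,a\rangle+j\,u\big)$$
agrees with $u$ and has $\beta(x)=b$.

It agrees with $u$ by Lemma A.1(e). By Lemma A.1(a) it is then independent of $j$, so take $j=1$. Each of the two groups on $\beta$ could copy the other, and Lemma A.1(c) would then determine $\beta$. By Lemma A.1(b), $\beta(x)\in[a,b]$.

Now consider the profile $r\langle\beta,b\rangle+s\langle\beta,a\rangle$, whose outcome has $\beta=b$. Its $s$ voters could cast $(s-1)\langle\beta,a\rangle+u$ and obtain $x$. By Lemma A.1(b), $|\beta(x)-a|\ge b-a$. Hence $\beta(x)=b$.

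*Step 2: an advantage travels around a triangle.* Let $\beta_1,\beta_2,\beta_3$ be gaps with $\beta_1+\beta_2+\beta_3=0$. We claim that, for $r\ge1$ and $s\ge2$,
$$r\succ_{\beta_1}s\quad\Longrightarrow\quad r+1\succ_{-\beta_2}s-1.\tag{1}$$

Otherwise we have both $r\succ_{\beta_1}s$ and $s-1\succ_{\beta_2}r+1$. Take $\varepsilon$ small enough for Step 1 to apply to both relations. Put $t_j=\langle\beta_j,\beta_j(z)-\varepsilon\rangle$, and consider the profile
$$(s-1)\,t_1+r\,t_2+r\,t_3 .$$

Suppose that the group $t_2$ casts $\langle\beta_1,\beta_1(z)+2\varepsilon\rangle$ instead. By Step 1, the outcome has $\beta_1=\beta_1(z)+2\varepsilon$ and $\beta_3=\beta_3(z)-\varepsilon$. Hence it has $\beta_2=\beta_2(z)-\varepsilon$, and it agrees with $t_2$. The group $t_3$ obtains zero loss by the same deviation. The group $t_1$ obtains zero loss by casting $\langle\beta_2,\beta_2(z)+2\varepsilon\rangle$, by Step 1 applied to $s-1\succ_{\beta_2}r+1$.

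By Lemma A.1(b), the truthful outcome agrees with $t_1$, $t_2$ and $t_3$. Its three gaps then sum to $-3\varepsilon$, whereas they must sum to $0$. This proves (1).

*Step 3.* As $m\ge3$, we can complete $\beta_1=-\alpha$ to such a triple. Apply (1) in turn to the triples $(\beta_1,\beta_2,\beta_3)$, $(-\beta_2,-\beta_3,-\beta_1)$ and $(\beta_3,\beta_1,\beta_2)$:
$$q\succ_{\beta_1}q+3\ \Rightarrow\ q+1\succ_{-\beta_2}q+2\ \Rightarrow\ q+2\succ_{\beta_3}q+1\ \Rightarrow\ q+3\succ_{-\beta_1}q .$$
The last relation says that $\alpha(z)<\omega_\alpha(q+3,q)$, contrary to the choice of $z$. ∎

**Lemma A.4 (A margin of five wins across a cut).** *Let $\alpha(x)=x_I-x_J$ with $I\in S$ and $J\notin S$. Let $\mathbf g$ be a profile in which no ballot straddles $S$, let $\mathbf w$ be any profile of $q\ge0$ ballots, and let $p\ge q+5$. Then the outcome of $p\langle\alpha,b\rangle+\mathbf w+\mathbf g$ has $\alpha=b$.*

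*Proof.* Call this outcome $x$, put $a=\alpha(x)$, and suppose that $a\ne b$. By Lemma A.1(d), we may assume that all ballots of $\mathbf g$ agree with $x$. As they do not straddle $S$, they then agree with every point of the line $\Lambda=x+\mathbb R\chi_S$.

Let $\mathbf h$ consist of $x[S]$ and $x[\mathcal M\setminus S]$, omitting a ballot if its set is a singleton. The outcomes that agree with all ballots of $\mathbf h$ are the points of $\Lambda$. By Lemma A.1(a), adding $\mathbf h$ keeps the outcome $x$.

A group of $q$ voters $\langle\alpha,a\rangle$ could cast $\mathbf w$. So, by Lemma A.1(b), the outcome of
$$p\langle\alpha,b\rangle+q\langle\alpha,a\rangle+\mathbf h+\mathbf g$$
has $\alpha=a$. By Lemma A.1(e), the outcome of the same profile without $\mathbf g$ lies on $\Lambda$. By Lemma A.1(a), adding $\mathbf g$ does not change it. Hence the outcome of $p\langle\alpha,b\rangle+q\langle\alpha,a\rangle+\mathbf h$ has $\alpha=a$.

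Since $\mathbf h$ has at most two ballots, Lemma A.1(b) shows that the outcome of $p\langle\alpha,b\rangle+(q+2)\langle\alpha,a\rangle$ has $\alpha=a$. But it has $\alpha=b$, by Lemma A.3 if $p=q+5$, and then by Lemma A.1(a) for larger $p$. This is a contradiction. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 5.2

Let $A$ and $B$ be the subsets of $C_t$ on which $x-t$ is largest and smallest. For any direction $d$ and all small $\delta>0$,
$$\rho_t(x+\delta d)=\rho_t(x)+\delta\Big(\max_Ad-\min_Bd\Big).$$
For $d=\chi_S$, the bracket is $-1$ for a supporter, $1$ for an opponent and $0$ for an indifferent voter. So the directional derivative of the total range is
$$R'_{\mathbf v}(x;\chi_S)=-\nu_{\mathbf v}(x,S).\tag{2}$$
Taking $y=x+\delta\chi_S$ gives the "if" part.

Conversely, write $y-x=c\chi_{\mathcal M}+\sum_j\mu_j\chi_{S_j}$, where the $S_j$ are the nonempty proper upper level sets of $y-x$, and $\mu_j>0$, with $\sum_j\mu_j=\operatorname{rg}(y-x)$. The sets $S_j$ are nested, so both $\max_A$ and $\min_B$ are additive over this decomposition. By convexity and (2),
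$$R_{\mathbf v}(y)-R_{\mathbf v}(x)\ge R'_{\mathbf v}(x;y-x)=-\sum_j\mu_j\,\nu_{\mathbf v}(x,S_j)\ge-\kappa\operatorname{rg}(y-x).\qquad∎$$

### B.2 Proof of Theorem 5.3

Let $\mathbf v$ have $n$ ballots, and let $x=\varphi(\mathbf v)$. Suppose that raising $S$ has $\sigma$ supporters and $\tau$ opponents, with $\sigma\ge\tau+5$. Put $\Lambda=x+\mathbb R\chi_S$.

*Confining the outcome to $\Lambda$.* Take a forest made of a spanning tree on $S$ and a spanning tree on $\mathcal M\setminus S$. For each edge $e$, let $\mathbf g$ contain $n+5$ copies of the pair ballot $x[e]$. By Lemma A.1(a), $\varphi(\mathbf v+\mathbf g)=x$.

For each edge $e$, there is a set of candidates that is straddled by $e$ and by no other edge: delete $e$ and take the component of one of its ends. Applying Lemma A.4 to each edge, we obtain
$$\varphi(\mathbf w+\mathbf g)\in\Lambda\quad\text{for every profile }\mathbf w\text{ of at most }n\text{ ballots}.\tag{3}$$

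*Simplifying the ballots.* Choose $\delta>0$ such that every supporter strictly prefers $x+s\chi_S$ to $x$ for all $0<s\le2\delta$, and such that every indifferent voter has constant loss for $0\le s\le\delta$. Put $y=x+\delta\chi_S$. Let $\alpha$ be the gap between a candidate in $S$ and a candidate outside $S$, so that $\alpha(y)=\alpha(x)+\delta$.

Replace the opponents by $\langle\alpha,\alpha(x)\rangle$, one at a time. At each step the new voter could obtain $x$ by casting the old ballot. By (SP) and (3), the outcome remains $x$.

Next replace the supporters by $\langle\alpha,\alpha(y)\rangle$, one at a time. By (3), the new outcome is $x+s\chi_S$ for some $s$. The new voter could obtain $x$, so $|s-\delta|\le\delta$. If $s>0$, the old voter would gain by casting the new ballot. So $s=0$.

Writing $\mathbf u$ for the ballots of the indifferent voters, we have shown that
$$\varphi\big(\sigma\langle\alpha,\alpha(y)\rangle+\tau\langle\alpha,\alpha(x)\rangle+\mathbf u+\mathbf g\big)=x.$$

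*The contradiction.* Without $\mathbf u$, the outcome of this profile is $y$, by Lemma A.4 and (3). The loss of an indifferent voter is convex on $\Lambda$ and constant between $x$ and $y$. So $y$ minimizes it on $\Lambda$. Add the ballots of $\mathbf u$ one at a time. By (3) and (P), the outcome remains $y$. Hence $x=y$, which is absurd. Therefore $\nu_{\mathbf v}(x,S)\le4$.

Under (OC), five copies of $\mathbf v$ also have the outcome $x$. Then $5\,\nu_{\mathbf v}(x,S)\le4$, and so $\nu_{\mathbf v}(x,S)\le0$. ∎

### B.3 Proof of Theorem 5.4

We use two standard facts about a finite convex function $\ell$ [Rockafellar 1970, Theorem 25.5 and Corollary 24.5.1]. It is differentiable almost everywhere. If it has gradient $g$ at $z$, then its directional derivatives satisfy $\ell'(x;d)\to g\cdot d$ as $x\to z$.

There is nothing to prove for $D_2$. Fix $k\ge3$, and let $t$ be the zero ballot on a set of $k$ candidates.

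*Step 1: a gradient of $\ell_t$ has at most one positive and at most one negative coordinate.*

Suppose that the gradient $g$ at $z$ has two positive coordinates, say for the candidates 1 and 2. The case of two negative coordinates is the mirror image under $x\mapsto-x$, which exchanges raising a set with raising its complement. The coordinates of $g$ sum to zero. So, at all outcomes near $z$, the voter $t$ supports lowering 1, supports lowering 2, and opposes raising $\{1,2\}$.

Choose $\varepsilon>0$ so small that this holds on the triangle
$$\Delta=\{z+a\chi_{\{1\}}+b\chi_{\{2\}}:0\le a\le b\le\varepsilon\}.$$
Fix a third candidate, 3. For any outcome $x$, normalized by $x_3=z_3$, put $a=x_1-z_1$ and $b=x_2-z_2$. Let $\mathbf h$ consist of the pair ballots that ask for
$$a=0,\qquad a=b,\qquad b=\varepsilon,\qquad x_J-x_3=z_J-z_3\quad(J\ne1,2,3).$$
Its total range is
$$R_{\mathbf h}(x)=|a|+|b-a|+|\varepsilon-b|+\sum_{J\ne1,2,3}|x_J-z_J| .$$
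This is at least $\varepsilon$, with equality exactly on $\Delta$. Pair ballots always have range preferences, so Proposition 5.2 and (2) apply to $\mathbf h$.

Let $\mathbf v$ consist of 40 copies of $\mathbf h$ and of 35 further ballots: 15 copies of $t$, 10 pair ballots asking for $a=2\varepsilon$, and 10 pair ballots asking for $b=2\varepsilon$. We show that, at every outcome $x$, some proposal has net support at least 5.

If $x\notin\Delta$, some proposal has net support at least 1 in $\mathbf h$. Its net support in $\mathbf v$ is at least $40-35=5$.

If $x\in\Delta$, use the following table.

| Position of $x$ | Proposal | Support | Oppose |
|---|---|---|---|
| $b<\varepsilon$ | raise $\{1,2\}$ | the 20 ballots asking for $2\varepsilon$ | the 15 copies of $t$ |
| $b=\varepsilon$, $a>0$ | lower 1 | the 15 copies of $t$ | the 10 asking for $a=2\varepsilon$ |
| $b=\varepsilon$, $a=0$ | lower 2 | the 15 copies of $t$ | the 10 asking for $b=2\varepsilon$ |

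The table counts only the 35 further ballots, and those not listed are indifferent. In each row a small move stays in $\Delta$, where $R_{\mathbf h}$ is constant. By (2), its net support in $\mathbf h$ is zero. So its net support in $\mathbf v$ is 5. This contradicts the hypothesis and proves Step 1.

*Step 2: $D_k$ depends only on the range.*

Let $\Omega=\{z\in\mathbb R^k:z_1>z_j>z_k\text{ for }1<j<k\}$. Suppose that $D_k$ has gradient $g$ at $z\in\Omega$. Let $\tilde z$ be obtained from $z$ by exchanging the coordinates $i$ and $j$. Symmetry and convexity give
$$0=D_k(\tilde z)-D_k(z)\ge g\cdot(\tilde z-z)=-(g_i-g_j)(z_i-z_j).$$
Hence $g_1\ge g_j\ge g_k$ for $1<j<k$. By Step 1, $g_j=0$ for all these $j$.

The function $D_k$ is locally Lipschitz, and its partial derivatives in the middle coordinates vanish almost everywhere on $\Omega$. For fixed $z_1$ and $z_k$, the section of $\Omega$ is a box. So $D_k$ does not depend on the middle coordinates on $\Omega$. By invariance under adding constants, it depends there only on $z_1-z_k$.

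By symmetry and continuity, $D_k(z)=f(\operatorname{rg}(z))$ for all $z$, where $f(s)=D_k(s,0,\dots,0)$. The function $f$ is convex, vanishes at 0 and is positive for $s>0$. So it is strictly increasing on $[0,\infty)$. ∎

## C Proof of Theorem 6.1

Let $x=\psi(\mathbf v)$, where $\mathbf v$ is a $q$-corruption of $\theta$, and put $d=x-\theta$. Let $S=\{I:d_I\le c\}$ be nonempty and proper. We count supporters and opponents with respect to the losses $\rho_t$.

Every sincere voter who straddles $S$ supports raising it, and no sincere voter opposes it. So there are at least $\operatorname{cut}(S)-q$ supporters and at most $q$ opponents. By Proposition 5.2,
$$\operatorname{cut}(S)\le2q.\tag{4}$$

1. If $2q<\lambda$, no such set $S$ exists. So $d$ is constant.

2. Take $S$ with $\operatorname{cut}(S)=\lambda$. Split the voters whose rights straddle $S$ into two groups of at most $q$ voters. Let the first group vote according to the outcome $0$, and let everyone else vote according to $\chi_S$. A ballot that does not straddle $S$ is the same in both cases. The profile is thus a $q$-corruption of two different outcomes.

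3. Let $c$ be a median of the coordinates of $d$. Each of the sets $\{d<c\}$ and $\{d>c\}$ has at most $m/2$ elements. If nonempty, it is a set covered by (4) or the complement of one. Since a set and its complement have the same cut, each has at most $2q/h$ elements.

4. Some candidate $I$ has at most $nk/m=rk$ jurors, so $\lambda\le\operatorname{cut}(\{I\})\le rk$.

   On the circle, a nonempty proper set $S$ and its complement form at least two maximal runs. A run of length $s$ contains $\max(s-k+1,0)$ windows. If no run has length at least $k$, every window straddles $S$. If exactly one does, at most $(m-1)-k+1=m-k$ windows lie inside a run. If two or more do, at most $m-2(k-1)\le m-k$ windows lie inside a run.

   In every case at least $k$ of the $m$ windows straddle $S$. Hence $\operatorname{cut}(S)\ge rk$. ∎
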